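# Strong convexity on balls around the gradient descent trajectory: an exact linear rate and a threshold for acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for adaptive restart schemes can contain the square root of a local strong convexity constant, measured near the method's own iterates. This paper asks whether the same gain is available when the local constant is a property of the problem. The objective is $L$-smooth and $\mu$-strongly convex. It is also $\mu^{loc}$-strongly convex on the ball of radius $\rho\|x-x^*\|$ around every point $x$ of every gradient descent trajectory from the starting point with steps at most $1/L$. Let $\kappa=L/\mu^{loc}\ge3$, let $\mu>0$ be arbitrarily small, and let the dimension be unrestricted. For every $\rho\in(0,1)$, the best worst-case linear rate for the expected gradient norm among randomized first-order methods is exactly $1-1/\kappa$, the rate of gradient descent. For $\rho\ge1$, a method that knows the initial distance to the solution attains the rate $1-\Omega(1/\sqrt\kappa)$. For fixed $\rho<1$ and a fixed global condition number $Q\ge C_0\kappa/(1-\rho)$, the asymptotic complexity is $\min\{\kappa,\sqrt Q\}\ln(1/\varepsilon)$ up to a factor $O(\ln Q)$.

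**Keywords:** lower complexity bounds, local strong convexity, fast gradient method, gradient norm.

## 1. Introduction

Fast gradient methods reduce the gradient norm of a smooth strongly convex function by a factor $\varepsilon$ in $O(\sqrt{L/\mu}\,\ln(1/\varepsilon))$ oracle calls. The constant $\mu$ describes the flattest part of the whole space, which a method may never visit.

For this reason [Pletnev, 2020] gives two bounds for the restart scheme ACGM. One is the global bound above. The other has order $\sum_k\sqrt{L/\mu_k^{loc}}$, with one term for each halving of the gradient norm. Here $\mu_k^{loc}$ is a strong convexity constant in a neighbourhood of the corresponding part of the trajectory.

The second bound cannot be evaluated before the run, because the trajectory is that of ACGM itself. A natural improvement would use a reference path, such as that of gradient descent. If the function is well conditioned in a wide neighbourhood of this path, one might expect some method to need only $O(\sqrt{L/\mu^{loc}}\,\ln(1/\varepsilon))$ calls.

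It is shown below that this improvement is impossible in high dimension, even when the neighbourhood of each point extends 99.9% of the way to the solution. When $L/\mu^{loc}\ge3$ and $\mu$ is not bounded away from zero, no method improves the linear rate of gradient descent at all. Acceleration becomes possible exactly when the neighbourhoods reach the solution.

## 2. Definitions and assumptions

The problem is to minimize $f$ over $\mathbb R^d$, starting from $x_0$. The gradient is $L$-Lipschitz in the Euclidean norm, $f$ is $\mu$-strongly convex with $\mu>0$, and the minimizer is $x^*\ne x_0$.

For $0<h\le1$, an *$h$-trajectory* is any polygonal line with vertices
$$x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k),\qquad 0<h_k\le h .$$
The *$0$-trajectory* is the gradient flow from $x_0$. The local assumption is
$$f\text{ is }\mu^{loc}\text{-strongly convex on }B(x,\rho\|x-x^*\|)\text{ for every point }x\text{ of every }h\text{-trajectory}.\tag{1}$$

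Put $\kappa=L/\mu^{loc}$ and $Q=L/\mu$. The class of such problems is denoted by $\mathcal F_h(\kappa,Q,\rho)$, where $Q=\infty$ means the union over all finite $Q$. Points of the flow are limits of points of Euler polygons, so $\mathcal F_h\subset\mathcal F_0$.

A method makes $N\ge1$ adaptive, possibly randomized calls to an oracle returning $f$ and $\nabla f$, and outputs a point $\hat x$. It may know the parameters of the class, $f(x^*)$ and $R=\|x_0-x^*\|$. The minimax error on the class is
$$e_N=\sup_d\ \inf_{\text{methods}}\ \sup_{(f,x_0)}\ \frac{\mathbb E\|\nabla f(\hat x)\|}{\|\nabla f(x_0)\|}.$$

The constants $c,C,C_0>0$ and those in $O(\cdot)$ are absolute.

## 3. Literature review

The method OGM-G of [Kim, Fessler, 2021] guarantees $\|\nabla f(x_n)\|^2\le4L(f(x_0)-f(x^*))/n^2$ after $n$ steps. Its restarts are the basis of [Pletnev, 2020], which suggested the question studied here.

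The closest work on path-dependent constants is [Mishkin et al., 2024]. Its linear rates for gradient descent use strong convexity along the chords from the iterates to the minimizer. Its accelerated bound localizes the smoothness constant but keeps the global $\mu$.

Optimal parameter-free methods are given in [Lan, Ouyang, Zhang, 2023] and [Jiang, Tang, Zhang, 2026]. Their linear rates require strong convexity, or quadratic growth on a whole sublevel set.

For globally strongly convex functions, [Drori, Taylor, 2022] determines the exact deterministic complexity of approaching the minimizer. Examples of this kind give a lower bound of order only $\sqrt\kappa\ln(1/\varepsilon)$ under (1). A lower bound of order $\kappa\ln(1/\varepsilon)$ is proved in [Yue, Fang, Lin, 2023] under the Polyak–Łojasiewicz inequality, using nonconvex functions.

Three ingredients of the proof are borrowed. Maxima of shifted linear functions go back to [Nemirovski, Yudin, 1983]. Their smoothing by infimal convolution is used in [Guzmán, Nemirovski, 2015]. Random orthonormal frames are used against randomized methods in [Woodworth, Srebro, 2016].

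## 4. Base algorithms

### Estimates

*Gradient descent.* Let $T=\mathrm{Id}-\frac hL\nabla f$. Inside each ball of (1), the derivative of $T$ has norm at most $1-h/\kappa$ almost everywhere, so $T$ is Lipschitz there with that constant. The interiors of these balls cover $[x_k,x_{k+1}]$, except possibly for the point $x^*$. Since $x_{k+1}-x_{k+2}=T(x_k)-T(x_{k+1})$, each step multiplies the gradient norm by at most $1-h/\kappa$.

*Restarted OGM-G.* The inequality $f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\mu)$ shows that $\lceil\sqrt{8Q}\rceil$ steps halve the gradient norm.

*A restarted method on a ball.* If $\rho\ge1$, then $f$ is $\mu^{loc}$-strongly convex on $B(x_0,R)$, which contains $x^*$. The projected fast gradient method of [Tseng, 2008] queries only feasible points. In $n$ steps from a feasible $y_0$ it gives a feasible $y_n$ with $f(y_n)-f(x^*)\le2L\|y_0-x^*\|^2/n^2$. Hence $\lceil4\sqrt\kappa\rceil$ steps on this ball halve the distance to $x^*$. Also $LR\le\kappa\|\nabla f(x_0)\|$.

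These standard arguments give the following bounds.

**Theorem 1.** *For every $\rho>0$ and $h\in[0,1]$,*
$$e_N\le\min\left\{(1-h/\kappa)^N,\ 2^{-\lfloor N/\lceil\sqrt{8Q}\rceil\rfloor}\right\}.$$
*If $\rho\ge1$, then also $e_N\le\kappa\,2^{-\lfloor N/\lceil4\sqrt\kappa\rceil\rfloor}$ for every $Q\le\infty$.*

### Drawbacks of the methods

For $\rho<1$, the first method uses the local constant but is not accelerated. The second is accelerated but uses only the global constant. The next three sections show that these advantages cannot be combined.

## 5. A hard function

### Idea

Far from the solution, the function is almost an isotropic quadratic, and gradient descent moves along a coordinate axis. A small bump, placed at one of $N+2$ positions on this axis, displaces the trajectory in hidden directions $n_1,\dots,n_J$. Later the axial coordinate decays faster than the others, so the trajectory turns and approaches along $n_1$.

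Near the origin the function is nearly flat on a thin rounded cone whose tip points along $n_1$. The trajectory meets the tip head-on, so the balls in (1) miss the flat part. A method that has not found the bump sees only the blunt end of the cone, and must work to find the tip. The same picture is repeated inside the tip with $n_2$, and so on.

### Construction

Let $L=1$, $\kappa\ge3$, $0<\rho<1$, $0<h\le1$ and $C_0\kappa/(1-\rho)\le Q<\infty$. Put
$$\nu=\frac1{Q-1},\quad \delta=\nu^2,\quad \alpha=\frac{\sqrt{1-\rho}}{100},\quad q=\frac1{(\kappa-1)(1-2\nu)},\quad \theta=\frac1{1+q}.$$
Choosing $C_0$ large makes $\nu/(q\alpha^2)$ smaller than any prescribed absolute constant, and this is used throughout. In particular $q\le1$ and $\theta\ge1/2$. The integers
$$m=\left\lfloor\frac{\alpha}{60\sqrt\nu}\right\rfloor\ge1,\qquad K=\left\lceil\frac{64m}{\alpha^2}\right\rceil,\qquad J=\left\lceil\frac{N+1}m\right\rceil$$
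satisfy
$$\sqrt{m/K}\le\alpha/8,\qquad 25\nu K\le1/(2m).\tag{2}$$

Fix an integer $I>N+1$. The length scales are
$$\omega=(1-hq\theta)(1-\nu)^3,\qquad \tau_i=\omega^i/2,\qquad r_j=\tau_I\,\delta^{10j+10}\quad(1\le j\le J),$$
together with $s_0=\delta^2\tau_I$, $s_j=\delta^2r_j$ and $r_{J+1}=0$.

A point is written $x=(t,y_1,\dots,y_J)$, with $t\in\mathbb R$ and $y_j\in\mathbb R^M$ for a large $M$. In the $j$-th block choose orthonormal vectors $v_{j1},\dots,v_{jK}$. Set
$$n_j=\frac1{\sqrt K}\sum_{l=1}^Kv_{jl},\qquad c_j=\sum_{1\le i<j}r_in_i,\qquad x^*=c_{J+1},\qquad x_0=(1,0,\dots,0).$$

Let $\chi_s(u)=qu^2$ for $0\le u\le s$, and $\chi_s(u)=q(2su-s^2)$ for $u\ge s$. The building blocks are
$$H_0(x)=\chi_{s_0}(|t|),\qquad H_j(x)=\chi_{s_j}(\|y_j-r_jn_j\|),\qquad A_j(x)=\frac q2\|x-c_j\|^2-qr_j^2,$$
$$D_j(x)=\nu r_j\max_{1\le l\le m}\left\{\Big(3-\frac lm\Big)r_j-5\sqrt K\langle v_{jl},x\rangle-\delta t\right\},\qquad G_j(x)=\frac\nu2\|x-c_j\|^2+D_j(x),$$
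$$B_j=B(c_{j+1},\delta r_j),\qquad S_j=\operatorname{conv}\big(B(c_j,\alpha r_j)\cup B_j\big).$$

Start from $F_{J+1}=A_{J+1}$ and $D_{J+1}=0$. For $j=J,\dots,1$ define
$$\begin{aligned}
E_j&=F_{j+1}+H_j-\tfrac{q-\nu}2\operatorname{dist}^2(\cdot,B_j),\\
F_j&=\max\left\{A_j+(D_j)_+,\ \ \tfrac{q-\nu}2\operatorname{dist}^2(\cdot,S_j)+\max\{G_j,E_j\}\right\}.
\end{aligned}\tag{3}$$

The intervals $(\tau_{i+1},\tau_i)$, $1\le i\le I$, are called *windows*. Choose one of them and write it as $(\omega\tau,\tau)$. With $w=\sum_j\delta^{j-1}n_j$, the bump is
$$P(x)=\frac{\delta q}2\big(\sigma^2-\|x-o\|^2\big)_+,\qquad o=\frac{1+\omega}2\tau x_0-\delta\tau w,\qquad \sigma=\frac{1-\omega}2\tau-\delta\tau .$$
On its closed support, $t$ lies in the chosen window. The function $P+\frac{\delta q}2\|\cdot-o\|^2$ is convex.

Finally, put
$$F(x)=\max\{F_1(x)+H_0(x)+P(x),\ \|x\|^2-4\},\qquad f(z)=\min_x\left\{F(x)+\tfrac12\|x-z\|^2\right\}.\tag{4}$$

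### Estimates

In *level-$j$ coordinates*, $x$ is replaced by $(x-c_j)/r_j$ and function values are divided by $r_j^2$. The index $j$ is then dropped from $A,B,D,E,G,S,n,v$. This change preserves strong convexity constants and commutes with proximal maps. In these coordinates
$$c_j=0,\qquad c_{j+1}=n,\qquad \langle n,x^*\rangle=1,\qquad \|x^*-n\|\le2\delta^{10}.$$

Three properties hold at every level.

**(P1)** $E$ and $F_j$ are $\nu$-strongly convex, and $F_j=A+D_+$ for $\|x\|\ge2/\alpha$.

**(P2)** $E$ and $F_j$ attain their minimum $0$ at $x^*$. For $\|x-n\|\le\nu$, both $G$ and $A+D_+$ are negative. In particular, $F_j=F_{j+1}+H_j$ on $B$.

**(P3)** $E(x)=\frac\nu2\|x-n\|^2+O(\delta)(1+\|x\|)$.

The proof is by downward induction. Outside the ball $\|x-n\|\le2\delta^{10}/\alpha$, which lies in the interior of $B$, property (P1) at level $j+1$ gives
$$E=\Big[\tfrac q2\|x-n\|^2-\tfrac{q-\nu}2(\|x-n\|-\delta)_+^2\Big]+(D_{j+1})_++H_j-q\,r_{j+1}^2/r_j^2.\tag{5}$$
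For $j=J$ this holds by definition. The bracket equals $\frac\nu2\|x-n\|^2$ plus a convex Huber function lying between $0$ and $\delta\|x-n\|$. On $B$ one has $E=F_{j+1}+H_j$. So $E$ is $\nu$-strongly convex near every point, hence globally, and the same follows for $F_j$.

The last three terms of (5) are $O(\delta)(1+\|x\|)$. This gives the upper bound in (P3) outside the small ball, and convexity extends it inside.

Consequently the second argument of the outer maximum in (3), minus the first, is at most
$$\tfrac{q-\nu}2\big(\operatorname{dist}^2(x,S)-\|x\|^2\big)+q+2\nu(1+\|x\|).\tag{6}$$
For $\|x\|\ge2/\alpha$ we have $\operatorname{dist}(x,S)\le\|x\|-\alpha$, so (6) is at most $q(1-0.9\alpha\|x\|)<0$. This proves (P1).

For $\|x-n\|\le\nu$, (2) gives $D\le\nu(3-5+5\nu\sqrt K+\delta\nu)\le-\nu$. Hence $G<0$ and $A+D_+<0$. Near $x^*$ the convex function $E$ equals $F_{j+1}+H_j$, so its minimum is $0$ and is attained at $x^*$. Now (P2) follows from (3).

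Finally, $E\ge\frac\nu2\|x-x^*\|^2$ gives the lower bound in (P3). It follows that the difference bounded by (6) is also *at least* (6) with the sign of its last term reversed.

On the support of $P$, (P1) gives $F_1=A_1+(D_1)_+$. Thus $F$ is $\nu$-strongly convex, with minimum $0$ at $x^*$. The second argument in its definition is inactive for $\|x\|<2$ and strictly dominant for $\|x\|\ge4$.

Let $p(z)$ be the minimizer in (4). By the standard properties of the Moreau envelope, $p$ is nonexpansive and
$$\nabla f(z)=z-p(z)\in\partial F(p(z)).$$
The function $f$ is $1$-smooth and $1/Q$-strongly convex, with minimum $0$ at $x^*$.

## 6. Strong convexity around the trajectory

### Where the local constant can fail

Call $z$ *bad* if $f$ is not $1/\kappa$-strongly convex in any neighbourhood of $z$. The claim of this subsection is that every bad point satisfies, for some $j$,
$$\tfrac12\delta r_j\le\|z-x^*\|\le Cr_j/\alpha,\qquad \langle n_j,z-x^*\rangle\le8\alpha\|z-x^*\|.\tag{7}$$

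Let $z$ be bad and $p=p(z)$. Suppose that $F_1$ were $q(1-\nu)$-strongly convex near $p$. Then $F$ would have constant $q(1-2\nu)=1/(\kappa-1)$ there. The proximal map would be $(1-1/\kappa)$-Lipschitz near $z$, and $z$ would not be bad.

So there is a largest $j\le J$ for which $F_j$ is not $q(1-\nu)$-strongly convex near $p$. In level-$j$ coordinates,
$$\|p\|\le2/\alpha,\qquad \ell:=\|p-n\|\ge\delta,\qquad \langle n,p-n\rangle\le\alpha\ell .\tag{8}$$

The first two inequalities follow from (P1) and (P2). For the third, note the following fact: if a unit vector $u$ satisfies $\langle n,u\rangle>\alpha$, then $\langle u,\cdot\rangle$ is maximized over $S$ only at $n+\delta u$. Hence
$$\operatorname{dist}(x,S)=\operatorname{dist}(x,B)\quad\text{whenever }\langle n,x-n\rangle>\alpha\|x-n\|.\tag{9}$$
On this cone $F_j$ is the maximum of $A+D_+$, $F_{j+1}+H_j$ and $\frac{q-\nu}2\operatorname{dist}^2(\cdot,B)+G$. The last function is inactive for $\|x-n\|\le\nu$. Elsewhere its local constant is at least $q(1-\delta/\nu)=q(1-\nu)$. By the choice of $j$, the point $p$ is therefore outside the cone.

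The point $p$ lies in the interior of every $B_i$ with $i<j$, so $F=F_j+\sum_{0\le i<j}H_i$ near $p$. By (3) and (5), the subgradient $z-p$ has norm $O(1/\alpha)$. Its component along $n$ is estimated term by term.

* The functions $H_i$ with $i<j$, and $D_{j+1}$, contribute zero. Each affine piece of $D$ contributes $-5\nu$.
* The gradient $g$ of $\frac12\operatorname{dist}^2(\cdot,S)$ satisfies $\langle n,g\rangle\le\alpha\|g\|\le\alpha\ell$. Otherwise the fact above would make $p-n$ a positive multiple of $g$, contrary to (8).
* The function $G$ contributes $\nu\langle n,p\rangle-5\nu\le\alpha\ell$. By (5), $E$ contributes at most $3\alpha\ell$.
* The function $A+D_+$ contributes at most $1+\alpha\ell$, and only when it is active.

To bound the last contribution, observe that $S$ lies within distance $\alpha$ of the segment $[0,n]$. Together with (8) this gives
$$\|p\|^2-\operatorname{dist}^2(p,S)\le1+2\alpha\ell+2\alpha\|p\|.$$
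If $A+D_+$ is active, the lower version of (6) now yields
$$\tfrac12\le\alpha\ell+\alpha\|p\|+\tfrac{2\nu}q(1+\|p\|).$$
Since $\|p\|\le\ell+1$, this forces $\alpha\ell\ge1/5$.

In all cases $\langle n,z-p\rangle\le6\alpha\ell$, so $\langle n,z-x^*\rangle\le7\alpha\ell$. Nonexpansiveness gives $\|z-x^*\|\ge\|p-x^*\|\ge\ell-2\delta^{10}\ge7\ell/8$. This proves (7).

### The trajectory

A descent step is $x_{k+1}=(1-h_k)x_k+h_kp(x_k)$. Define weights by $\pi_0=1$ and $\pi_{k+1}=(1-h_kq\theta)\pi_k$. For $s\in[0,1]$, call the point $(1-s)x_k+sp(x_k)$ *reached*, and give it the weight $\pi=(1-sq\theta)\pi_k\ge\pi_k/2$. Note that $1-q\theta=\theta$.

The claim of this subsection is that, for every reached $x$ and every $j$, one of three alternatives holds:
$$\|x-x^*\|\ge\frac{r_j}{2\delta},\qquad\text{or}\quad \|x-x^*\|\le\frac{\delta r_j}9,\qquad\text{or}\quad \angle(x-x^*,n_j)=O(\delta).\tag{10}$$

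In each of two phases, the iteration is computed for a simpler convex function in place of $F$. That function is then shown to agree with $F$ near all reached points. These include the proximal points, so the two iterations coincide.

**Phase 1: steps with $\pi_k>\tau/4$.** Use the function $A_1+H_0+P$. Its proximal map has the form $p(x)=\theta(x-g)$ with $\|g\|\le2qs_0+\delta q\sigma\le q\delta\tau$. By induction,
$$\|x-\pi x_0\|\le\delta\tau.\tag{11}$$

For the components $y=(y_1,\dots,y_J)$, the optimality condition is
$$(1+q-\lambda\delta q)\,p(x)_y=x_y+\lambda q\delta^2\tau w.$$
Here $\lambda\in[0,1]$, and $\lambda=1$ if $p(x)$ is interior to the support of $P$. Thus $x_y=bw$ with $b\ge0$, and $b/\pi$ does not decrease.

Consider the steps for which
$$\omega\tau/(1-\nu)\le\theta\pi_k\le(1-\nu)\tau.$$
For these, $\theta\pi_k$ is at least $\nu\tau/3$ from both ends of the window, so (11) gives $\lambda=1$. Since $\pi_k\le2\tau$, each such step increases $b/\pi$ by at least $h_kq\theta\delta^2/2$.

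Because $h_k\le h$, the first iterate with $\theta\pi_k\le(1-\nu)\tau$ has $\theta\pi_k\ge\omega\tau/(1-\nu)^2$. Leaving the displayed range takes a further factor $1-\nu$, so $\sum h_kq\theta\ge\nu$ over these steps. If the phase ends, the final value $\beta$ of $b/\pi$ therefore satisfies
$$\beta\ge\nu\delta^2/2\ge\delta^3.$$

All points reached in this phase have $t\ge\tau/9$, $b\ge0$ and $\|x\|<2$. Hence $D_1<0$, and (P1) gives $F=A_1+H_0+P$ near them. The first alternative of (10) holds for every $j$.

**Phase 2: all later steps.** The difference
$$\Delta_j=A_{j+1}+H_j-A_j=qr_j\big(\tfrac32r_j-\langle n_j,y_j\rangle\big)-qr_{j+1}^2+H_j$$
depends only on $y_j$. Use the separable function $\bar F=A_1+H_0+\sum_j(\Delta_j)_+$.

By symmetry, $y_j=(r_j+d_j)n_j$ throughout. Put $d_0=t$. At the start of the phase, $d_0=a_0\pi$ with $1/2\le a_0\le2$, and $r_j+d_j=a_j\pi$ with $a_j=\beta\delta^{j-1}$. At that moment $d_j>r_j$ for $j\ge1$, and $d_0>s_0$.

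Each $d_j$ follows a scalar iteration. For $j\ge1$ and $d\ge0$, every slope $\phi'(d)$ of its scalar function satisfies
$$qd\le\phi'(d)\le q\min\{d+r_j,4d\},$$
$$\phi'(d)\le q(d+2s_j)\ \text{ if }d\le r_j/3,\qquad \phi'(d)=3qd\ \text{ if }d\le s_j.$$
For $j=0$ one has $qd\le\phi'(d)\le3qd$, with equality on the right for $d\le s_0$. In particular all $d_j$ stay positive and decrease. Moreover,
$$d_j\le a_j\pi\min\left\{1,\sqrt{2a_j\pi/s_j}\right\}\quad(j\ge0),\tag{12}$$
$$d_j\ge\max\{a_j\pi-r_j,\ a_j\pi/16-2s_j\}\quad(j\ge1).\tag{13}$$

To check (12), note first that $d_j/\pi$ does not increase. From the first iterate with $a_j\pi\le s_j$ onward, neither does $d_j/\pi^{3/2}$, because
$$1-\frac{3sq}{1+3q}\le1-\tfrac32sq\theta\le(1-sq\theta)^{3/2}.$$
At that iterate $a_j\pi\ge s_j/2$.

To check (13), note that $(d_j+r_j)/\pi$ does not decrease. One step divides $d_j$ by at most $5$. So, up to and including the first iterate with $d_j<r_j/3$, we have $d_j\ge r_j/15$ and hence $d_j\ge a_j\pi/16$. After that iterate, $(d_j+2s_j)/\pi$ does not decrease.

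For $j\ge1$ put $u_j=a_j\pi/r_j$, so that $u_{j+1}=\delta^{-9}u_j$. If $u_j\le1/\delta$, then (12) and $a_j\ge\delta^{j+2}$ give
$$\frac{d_i}{a_j\pi}\le\begin{cases}\delta^{i-j},&i>j,\\ \sqrt2\,\delta^{3.5(j-i)-1.5},&1\le i<j,\\ 4\,\delta^{3.5j+0.5},&i=0.\end{cases}$$
Therefore $\|x-x^*-d_jn_j\|\le3\delta a_j\pi$ whenever $u_j\le1/\delta$.

All $D_j$ are negative at $x$, because $d_j>0$ and $t>0$. Each level is of one of three types.

* *$u_j>1/\delta$.* The first alternative of (10) holds by (13). Near $x$ we have $F_j=A_j$ and $\Delta_j<0$.
* *$u_j<\delta/10$.* The second alternative holds. Near $x$ we have $F_j=F_{j+1}+H_j$ and $\Delta_j>0$.
* *$\delta/10\le u_j\le1/\delta$.* Here $d_j\ge a_j\pi/17$, so the third alternative holds, and (9) applies near $x$. In level-$j$ coordinates, $b=\langle n,x\rangle\ge1$ and $\|x\|=O(b)$. By (P3), $G-E\le\nu(3-4b)+O(\delta b)<0$. Either $j=J$ or level $j+1$ has the first type. Hence $F_j=\max\{A_j,A_{j+1}+H_j\}=A_j+(\Delta_j)_+$ near $x$.

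As $j$ increases, the levels of the second type come first, then at most one of the third type, then those of the first type. Combining the identities gives $F_1+H_0=\bar F$ near $x$. Also $t<\omega\tau$ and $\|x\|<2$, so $F=\bar F$ near $x$. This proves (10).

### Estimates

Let $x$ lie on an $h$-trajectory, let $\|z-x\|\le\rho\|x-x^*\|$, and fix $j$.

Under the first alternative of (10), $\|z-x^*\|\ge(1-\rho)r_j/(2\delta)>Cr_j/\alpha$. Under the second, $\|z-x^*\|<\delta r_j/2$. Under the third, the angle between $z-x^*$ and $x-x^*$ is at most $\arcsin\rho$, so
$$\langle n_j,z-x^*\rangle\ge\big(\sqrt{1-\rho^2}-O(\delta)\big)\|z-x^*\|>8\alpha\|z-x^*\|.$$

Each case contradicts (7), so the ball contains no bad point. Local strong convexity at every point of a convex set implies strong convexity on that set. This proves the following statement.

**Theorem 2.** *Let $\kappa\ge3$, $0<\rho<1$, $0<h\le1$ and $C_0\kappa/(1-\rho)\le Q<\infty$. For every choice of the frames and of the window, the function (4) with starting point $x_0$ belongs to $\mathcal F_h(\kappa,Q,\rho)$.*

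## 7. The lower bound

### What a method sees

Choose the frames and the window uniformly and independently. The values $R$ and $f(x^*)$ do not depend on these choices. Treat the output as query number $N+1$, and write each query number as $k=(j-1)m+l$ with $1\le l\le m$.

For this $k$, let $\hat D$ be the maximum of the first $l$ affine pieces of $D_j$. In level-$j$ coordinates put
$$\hat F_j=\max\left\{A+\hat D_+,\ \ \tfrac{q-\nu}2(\|x\|-\alpha)_+^2+\tfrac\nu2\|x\|^2+\hat D\right\}.$$
Apply (3) at levels $j-1,\dots,1$, and then (4) without $P$. Call the result $\hat F$, its envelope $\hat f$, and its proximal map $\hat p$. These depend only on the frames of the earlier levels and on $v_{j1},\dots,v_{jl}$.

The function $\hat F_j$ is $\nu$-strongly convex and equals $A+\hat D_+$ for $\|x\|\ge2/\alpha$, with $0\le\hat D_+\le D_+$. The proof of (P1) needs nothing else from this level, so $\hat F$ is convex.

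Let $z$ be the $k$-th query. If $\|z\|>12$ in the original coordinates, both $F$ and $\hat F$ equal $\|x\|^2-4$ near $z/3$, which is their common proximal point.

Otherwise, pass to level-$j$ coordinates. Let $z'$ be $z$ with its components along $v_l,\dots,v_K$ removed, and put $p'=\hat p(z')$. For $i>l$, reversing the $v_i$-coordinate preserves both $\hat F$ and $z'$. Hence $\langle v_i,p'\rangle=0$.

Let $\xi=\langle v_l,p'\rangle$. Reversing the $v_l$-coordinate of $p'$ preserves its distance to $z'$. It changes $\hat D$, and hence $\hat F$, by at most $10\nu\sqrt K|\xi|$. By strong convexity it raises the proximal objective by at least $2\xi^2$. So $|\xi|\le5\nu\sqrt K$.

By (2), the $l$-th piece of $D$ exceeds every later piece at $p'$ by at least $\nu/(2m)$. Also $\hat D+\nu\delta t\ge3\nu/2$ at $p'$, and $|\langle n,p'\rangle|\le\alpha\|p'\|/8$. Consequently there is $\eta>0$, depending only on the numerical parameters and not on $M$, such that on $B(p',\eta)$
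$$D=\hat D,\qquad D+\nu\delta t>1.4\,\nu,\qquad |\langle n,x\rangle|<\frac\alpha8(\|x\|+\alpha).\tag{14}$$

These relations imply $F_j=\hat F_j$ on this ball. For $\|x\|\ge2/\alpha$, both functions equal $A+D_+$. For $\|x\|\le2/\alpha$, (P3) gives
$$G-E=D+\nu\langle n,x\rangle-\nu/2+O(\delta/\alpha)>0 .$$
It remains to see that $\operatorname{dist}(x,S)=(\|x\|-\alpha)_+$. This is clear for $\|x\|\le\alpha$. For $\|x\|>\alpha$, the last relation in (14) shows that the maximum of $\langle x/\|x\|,\cdot\rangle$ over $S$ equals $\alpha$, which gives the identity.

Suppose now that $\|z-z'\|<\eta$, and that the $t$-coordinate of $\hat p(z)$, in the original coordinates, is outside the chosen window. By nonexpansiveness, $F=\hat F$ near $\hat p(z)$. Both functions are convex, so $p(z)=\hat p(z)$ and $f=\hat f$ near $z$.

### Estimates

Consider an auxiliary run in which each query is answered by its own function $\hat f$. This run is independent of the window.

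Condition on the method's random seed and on all vectors used in the answers before query $k$, including the whole frames of earlier levels. Then query $k$ is fixed, and each of $v_{jl},\dots,v_{jK}$ is uniform on the unit sphere of a subspace of dimension at least $M-K$. For a query of norm at most $12$, the expected squared norm of its projection on these vectors is at most $144K/(M-K)$. Choose $M$ large. By Markov's inequality, with probability at least $3/4$ every such query satisfies $\|z-z'\|<\eta$ in the coordinates of its level.

The $N+1$ auxiliary proximal points meet at most $N+1$ windows. Therefore, with probability at least
$$\frac34\left(1-\frac{N+1}I\right),\tag{15}$$
the auxiliary answers are all correct for $f$. By induction on $k$, the true run then coincides with the auxiliary run.

The last query $\hat x$ belongs to level $J$, where $x^*=n$. Either $\|\hat x\|>12$ or its proximal point satisfies (14). In both cases $\|p(\hat x)-x^*\|\ge r_J/2$ in the original coordinates. Strong convexity of $F$ gives
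$$\|\nabla f(\hat x)\|\ge\frac{\nu r_J}2=\frac\nu4\,\omega^I\delta^{10J+10}.\tag{16}$$

Take $I=N+2$, so that (15) is at least $1/(4N)$. The parameters satisfy
$$\omega\ge(1-h/\kappa)e^{-6\nu},\quad \delta\ge Q^{-2},\quad J\le N/m+1,\quad m\ge c\sqrt{(1-\rho)Q},\quad \|\nabla f(x_0)\|\le2.$$
Substitute these into (16) and average over the instances. The case $h=0$ follows from the case $h=1/N$, because $\mathcal F_{1/N}\subset\mathcal F_0$. This establishes the main bound.

**Theorem 3.** *There are absolute constants $C_0,C$ with the following property. Let $\kappa\ge3$, $0<\rho<1$, $0\le h\le1$ and $C_0\kappa/(1-\rho)\le Q<\infty$. Then for all $N\ge1$,*
$$e_N\ \ge\ \frac1{NQ^{C}}\left(1-\frac h\kappa\right)^{N}\exp\left(-\frac{CN\ln Q}{\sqrt{(1-\rho)Q}}\right).$$

Let $N(\varepsilon)$ be the least $N$ with $e_N\le\varepsilon$. Under the same assumptions, Theorems 1 and 3 give
$$c\min\left\{\frac\kappa h,\frac{\sqrt{(1-\rho)Q}}{\ln Q}\right\}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le C\min\left\{\frac\kappa h,\sqrt Q\right\},\tag{17}$$
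where $\kappa/0=\infty$.

For the class with $Q=\infty$, apply Theorem 3 with $Q=C_0\kappa N^2/(1-\rho)$. The exponential factor is then at least a fixed negative power of $Q$. Together with Theorem 1 this determines the rate.

**Theorem 4.** *Let $\kappa\ge3$, $0<\rho<1$, $0\le h\le1$ and $Q=\infty$. With an absolute constant $C$, for all $N\ge1$,*
$$\left(\frac{1-\rho}{\kappa N}\right)^{C}\left(1-\frac h\kappa\right)^N\le e_N\le\left(1-\frac h\kappa\right)^N .$$
*In particular, $\lim_{N\to\infty}e_N^{1/N}=1-h/\kappa$.*

The obstruction does not rest on a rare event. With $I=3(N+1)$, the bound (16) holds with probability at least $1/2$, at the cost of replacing $(1-h/\kappa)^N$ by $(1-h/\kappa)^{3N}$.

The proof also shows that $f=\hat f$ in a neighbourhood of each query. The lower bounds therefore remain true for any oracle whose answer depends only on the germ of $f$ at the query point.

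## 8. Conclusion

Strong convexity on balls around the descent trajectories has a sharp threshold in the relative radius $\rho$. For $\rho<1$, $\kappa\ge3$ and an unrestricted global condition number, gradient descent with step $1/L$ has exactly the optimal linear rate on $\mathcal F_1$. For $\rho\ge1$ and known $R$, the accelerated rate is attainable. If the assumption with $\rho<1$ is made only along the gradient flow, no method has a linear rate independent of $Q$.

These results do not contradict the local bound for ACGM, whose constants refer to its own iterates. They show that this dependence cannot be replaced by (1) with $\rho<1$. By (17), for fixed $\rho<1$ and $C_0\kappa/(1-\rho)\le Q\le\kappa^2$, the global bound $O(\sqrt Q\ln(1/\varepsilon))$ can be improved asymptotically by at most a factor $O(\ln Q)$.

The hard functions and their dimension depend on $N$. Whether the gap $\ln Q/\sqrt{1-\rho}$ in (17) can be closed is left open.
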